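\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\parindent=0pt
\parskip6pt

\title{All-or-nothing delegation in sender-receiver stopping games:\\
log-concave random walks without upward drift\\ and a bias toward delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender privately observes a random walk and advises a receiver on when to stop it. There are no transfers, and the horizon is finite or infinite. The receiver's payoff from stopping is linear or exponential in the state. The sender discounts at the same rate, but his payoff is lower by a nonnegative bias. The bias is independent of the walk, may be private, and may have any distribution. We assume that the first state and the increments have positive log-concave densities, and that the receiver's undiscounted stopping payoff is a supermartingale.

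We prove that one of two rules is optimal for the receiver among all randomized and history-dependent mechanisms: obey the sender in every period, or stop in the first period without consulting him. Commitment has no value. If obedience is at least as good as stopping at once, it is the outcome of a Perfect Bayesian Equilibrium of the cheap talk game. Otherwise every equilibrium ends in the first period. For infinite-horizon Gaussian walks with iid increments of arbitrary mean, we show that obedience is optimal whenever the receiver's payoff function is close enough to the sender's linear or exponential one. With independent states, a deadline can beat obedience for arbitrarily small conflicts.
\end{abstract}

JEL Classification: C73; D82; D83

\emph{Keywords:} Sender-receiver games, Stopping games, Dynamic delegation, Persistent private information, Total positivity

\section{Introduction}

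Many irreversible decisions are timed on advice. A firm invests when its consultant reports that the market is ready, and it closes a project when the manager reports that the prospects have become poor. The adviser may rank the states as the firm does and still prefer to wait longer, for instance because he is paid for as long as the matter stays open.

Aradhye, Flesch, Staudigl and Vermeulen \cite{AFSV} model such situations as \emph{sender-receiver stopping games}. In every period a sender (he) sees a state and sends a message, and a receiver (she) quits or continues. Their states are iid. Their central object is the \emph{regular strategy profile}, in which the sender recommends his own optimal stopping rule and the receiver obeys. They show that for sufficiently high discount factors this is the only responsive equilibrium, within a Markov class if the horizon is infinite. Responsive means that the receiver reacts to the message at every history.

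This leaves two questions. The first, which is posed in \cite{AFSV}, is what happens when the state follows a Markov chain. The second is whether the receiver really has to surrender the decision. Responsiveness excludes her most natural instruments, such as deadlines. With commitment she could also use lotteries, threaten to cancel the project, or make the sender's future freedom depend on his past reports. When the state is persistent, such schemes can screen the sender, because his current information affects how he values future freedom.

We answer both questions for a class of random walks. The class contains standard Gaussian models of investment timing, of learning about a binary quality, and of experimentation with an unknown mean.

\subsection{Our contribution}

In our model, quitting at state $\theta$ gives $u(\theta)$ to the receiver and $u(\theta)-c$ to the sender, where $u(\theta)=\theta$ or $u(\theta)=e^\theta-1$. Payoffs are discounted by a common factor $\delta\in(0,1)$. The bias $c\ge0$ is independent of the states and may be the sender's private information. The first state and the increments are independent with positive log-concave densities, and $u(\theta_t)$ is a supermartingale. For every horizon, discount factor and distribution of the bias, we obtain the following.
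\begin{itemize}
\item[(i)] The receiver's optimal mechanism is to obey the sender without restriction, or to quit in period 1 regardless of the message. Unless these two rules give her the same payoff, the optimal outcome is unique (Theorem \ref{thm:main}).
\item[(ii)] If obedience is weakly better for her than quitting at once, it is a Perfect Bayesian Equilibrium (PBE) outcome. If it is strictly better, it Pareto dominates every other equilibrium outcome, for every message set. If it is strictly worse, she quits in period 1 in every equilibrium (Theorem \ref{thm:eq}).
\end{itemize}
So a comparison of two numbers solves the design problem. As a known bias grows, the receiver should not tighten control gradually. She should leave the sender completely free until she dismisses him altogether. If the bias is private, she gains nothing by screening it.

Two further results show the role of persistence.
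\begin{itemize}
\item[(iii)] Let the horizon be infinite and the walk Gaussian, with iid increments of any mean for which discounted payoffs are summable. If the sender has payoff function $u$, obedience is optimal for every receiver whose payoff function is close enough to $u$ in a Lipschitz sense. The conflict may go in either direction (Theorem \ref{thm:small}).
\item[(iv)] The analogous statement is false in the iid model of \cite{AFSV}. There, if the sender's payoff function is Lipschitz and the receiver would strictly prefer to quit at his threshold, every sufficiently distant deadline beats obedience (Proposition \ref{prop:iid}).
\end{itemize}

The proof of (i) rests on an invariant. After any history of messages, consider what the sender loses, relative to full freedom, as a function of the true state. Divide this loss by his option value of waiting. We show that this ratio is nondecreasing in the state, in every mechanism. It follows that a mechanism can speed up the decision only by destroying a proportional share of the option value. A lottery between the two extreme rules already achieves this rate of exchange.

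\subsection{Related literature}

Cheap talk goes back to Crawford and Sobel \cite{CS}. Markov states with a new decision in every period are studied by Renault, Solan and Vieille \cite{RSV} and by Jain \cite{Jain}. In static delegation the principal typically grants limited discretion, such as a cap on the action \cite{AM,AB}.

The closest work on delegated stopping is that of Escobar and Zhang \cite{EZ}. Their agent also learns privately over time and there are no transfers. He learns from conclusive Poisson signals, and the optimal contracts use deadlines and delays. Our sender receives new real-valued information in every period, and neither instrument is useful under our assumptions. Kov\'a\v{c}, Kr\"ahmer and Tatur \cite{KKT} study the commitment problem with independent states. The idea that deadlines help is thus not new, and we include Proposition \ref{prop:iid} only as a benchmark.

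Grenadier, Malenko and Malenko \cite{GMM} found that cheap talk can attain the commitment optimum when the agent is biased toward late exercise of an option. Theorem \ref{thm:eq} is a counterpart of their finding. In their model, and in those of Guo \cite{Guo} and McClellan \cite{Mc}, the evolving evidence is public and any private information is held from the outset. Kruse and Strack \cite{KS} consider the stopping of a privately observed Markov process, but with transfers. Chen \cite{Chen} has a private Brownian state and no transfers, with repeated decisions and an agent whose preferences do not depend on the state. We know of no earlier solution of the stopping problem without transfers for a privately observed Gaussian walk. Our main tool, the preservation of monotone ratios by log-concave kernels, is classical \cite{Karlin}.

Section \ref{sec:model} presents the model and Section \ref{sec:reg} the regular strategy profile. Sections \ref{sec:main} and \ref{sec:small} state the results. Section \ref{sec:ex} contains applications and counterexamples, and Section \ref{sec:conc} concludes. The proofs are in Section \ref{sec:proofs}, and three auxiliary lemmas are in the Appendix.

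\section{The model}\label{sec:model}

\subsection{The game}

The horizon is $T\in\mathbb N\cup\{\infty\}$ and the discount factor is $\delta\in(0,1)$. The state in period $t$ is $\theta_t=\xi_1+\dots+\xi_t$, where the $\xi_t$ are independent real random variables. They need not have the same distribution. The function $u$ is either $u(x)=x$, in which case we put $\gamma=0$, or $u(x)=e^x-1$, in which case we put $\gamma=1$. In both cases
\begin{equation}\label{eq:shift}
u(x+y)=e^{\gamma y}u(x)+u(y).
\end{equation}
We assume throughout that $\sum_{t\le T}\delta^{t-1}\E|u(\theta_t)|<\infty$. By \eqref{eq:shift} and independence, the corresponding sum is finite for the walk started at any state in any period.

Before play, the sender learns his bias $c$. It is drawn from a distribution $F$, independently of the states, and $F$ may be a point mass. In period $t$ he observes $\theta_t$ and sends a message from a measurable space $M$. The receiver observes only the messages, and quits or continues. If she quits in period $\tau$, the payoffs are
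\[
\delta^{\tau-1}u(\theta_\tau)\ \text{ for the receiver},\qquad
\delta^{\tau-1}\big(u(\theta_\tau)-c\big)\ \text{ for the sender}.
\]
She may also never quit, even when $T$ is finite. Then $\tau=\infty$, and every discounted quantity at $\tau$ is read as zero. Unlike in \cite{AFSV}, quitting can yield a negative payoff, as it does for an investment with a sunk cost.

Our main results use three assumptions.
\begin{itemize}
\item[(A1)] Each $\xi_t$ has a strictly positive, log-concave density on $\re$.
\item[(A2)] $\E u(\xi_t)\le0$ for $t\ge2$. Equivalently, $u(\theta_t)$ is a supermartingale.
\item[(A3)] $F$ is concentrated on $[0,\infty)$.
\end{itemize}
Normal, logistic and Laplace distributions satisfy (A1). Assumption (A2) holds with equality when $u(\theta_t)$ is the sender's current estimate of a fixed unknown payoff.

\subsection{Strategies and expected payoffs}

A strategy of the receiver is a sequence $p=(p_t)$ of measurable maps $p_t\colon M^t\to[0,1]$. Here $p_t(m_1,\dots,m_t)$ is the probability of quitting in period $t$ if that period is reached. A strategy $\sigma$ of the sender chooses $m_t$ as a measurable function of $c,\theta_1,\dots,\theta_t$ and an independent private randomization. Given the two strategies, write
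\[
U(c)=\E\big[\delta^{\tau-1}u(\theta_\tau)\big],\qquad B(c)=\E\big[\delta^{\tau-1}\big],
\]
where the bias is held fixed at $c$. The receiver's expected payoff is $\int U\,dF$, and that of type $c$ of the sender is $U(c)-cB(c)$. The number $B(c)$ measures the speed of the decision. The \emph{outcome} is the joint distribution of the bias, the states and $\tau$.

\subsection{Mechanisms and equilibria}

A \emph{mechanism} is a message space $M$ together with a strategy $p$ to which the receiver commits. An outcome is \emph{incentive compatible} if it is induced by a mechanism and a strategy $\sigma$ that is a best response for $F$-almost every $c$. It is \emph{optimal} if it maximizes the receiver's payoff among incentive compatible outcomes.

Mediators, public lotteries and longer conversations add no outcomes, by the revelation principle \cite{My}. The sender can report his bias and the states to a device that simulates the protocol and his strategy in it. Every way of lying to this device was already available in the protocol.

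In the \emph{cheap talk game} the receiver does not commit. In a \emph{Nash equilibrium}, $\sigma$ is a best response for $F$-almost every $c$, and $p$ is a best response to $\sigma$. Every equilibrium outcome is therefore incentive compatible. A PBE also requires optimality after every history. In the PBE that we construct, every sequence of messages has positive probability as long as the receiver continues, so Bayes' rule determines all her beliefs.

\section{The regular strategy profile}\label{sec:reg}

We first solve the problem of a sender who controls the decision. Put $\rho_t=\E e^{\gamma\xi_t}=1+\gamma\E u(\xi_t)$. In this section we assume (A1) and that $\delta\rho_t<1$ for $t\ge2$. The latter follows from (A2). When $T=\infty$ and $\xi_2,\xi_3,\dots$ are iid, it follows from the summability assumption.

For $0\le t<T$ let $P_ta(x)=\E a(x+\xi_{t+1})$. If $T$ is finite, let $P_T=0$ and $\rho_{T+1}=0$. The value of an unbiased sender at state $x$ in period $t$ is
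\[
v_t(x)=\sup_{\tau\ge t}\E\big[\delta^{\tau-t}u(x+\theta_\tau-\theta_t)\big],
\]
where $\tau$ ranges over the stopping times of the increments after period $t$. Define
\[
D_t=\delta P_tv_{t+1}-u,\qquad \varphi_t=v_t-u .
\]
Thus $D_t$ is the net gain from continuing, and $\varphi_t$ is the \emph{option value}. Discounted payoffs are summable, so standard optimal stopping theory \cite{CRS} applies: $\varphi_t=\max\{D_t,0\}$, and it is optimal to quit as soon as $D_t\le0$.

\begin{prop}\label{prop:reg}
Assume (A1) and $\delta\rho_t<1$ for $t\ge2$.
\begin{itemize}
\item[{[1]}] The function $v_t$ is nonnegative and nondecreasing, and for $x<y$,
\begin{equation}\label{eq:slope}
D_t(x)-D_t(y)\ge(1-\delta\rho_{t+1})\big(u(y)-u(x)\big).
\end{equation}
The function $D_t$ has a unique zero $\beta_t$, and $\beta_t\ge0$. The option value $\varphi_t$ is nonincreasing, and is positive exactly on $(-\infty,\beta_t)$.
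\item[{[2]}] For $c=u(s)>-1$, the almost surely unique optimal stopping time of type $c$ is
\[
\tau^*(c)=\min\{t\le T:\theta_t\ge\beta_t+s\},\qquad\min\emptyset=\infty .
\]
\item[{[3]}] Let $U^*(c)$ and $B^*(c)$ be the values of $U(c)$ and $B(c)$ under $\tau^*(c)$. Then $B^*$ is continuous and nonincreasing, and $U^*$ is nonincreasing on $[0,\infty)$.
\end{itemize}
\end{prop}

\begin{proof}
[1] Never quitting gives $0$, so $v_t\ge0$. By \eqref{eq:shift}, the payoff of a fixed, possibly randomized, stopping time is an affine function of $u(x)$ with slope
\begin{equation}\label{eq:affine}
\E\big[\delta^{\tau-t}e^{\gamma(\theta_\tau-\theta_t)}\big]\in[0,1].
\end{equation}
The bound holds because $\delta^{j-t}e^{\gamma(\theta_j-\theta_t)}$, $j\ge t$, is a nonnegative supermartingale. Hence $0\le v_t(y)-v_t(x)\le u(y)-u(x)$. Applying this in period $t+1$ and using \eqref{eq:shift} gives \eqref{eq:slope}. The rest follows because $D_t$ is continuous, $D_t(0)\ge0$, and $u$ is unbounded above.

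[2] By \eqref{eq:shift},
\begin{equation}\label{eq:bias}
u(\theta)-c=e^{\gamma s}u(\theta-s).
\end{equation}
So type $c$ acts as an unbiased sender who observes $\theta_t-s$. Uniqueness follows from Lemma \ref{lem:loss} for this shifted walk, since each $\theta_t$ has a density.

[3] The time $\tau^*(c)$ is nondecreasing in $c$. For fixed $s$, almost surely no $\theta_t$ equals $\beta_t+s$. On such paths $\delta^{\tau^*(\cdot)}$ is continuous at $c$, so $B^*$ is continuous. For $0\le c<c'$, optimality of $\tau^*(c)$ gives $U^*(c)-U^*(c')\ge c\,(B^*(c)-B^*(c'))\ge0$.
\end{proof}

Following \cite{AFSV}, take $M=\{m_c,m_q\}$, for ``continue'' and ``quit''. In the \emph{regular strategy profile}, type $c=u(s)$ sends $m_q$ exactly when $\theta_t\ge\beta_t+s$, and the receiver obeys. We call $\tau=\tau^*(c)$ the \emph{regular outcome}. It is incentive compatible and gives every type his highest feasible payoff,
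\[
S^*(c)=U^*(c)-cB^*(c).
\]

\section{Optimal mechanisms and equilibria}\label{sec:main}

The receiver's payoffs from quitting at once and from the regular outcome are, respectively,
\[
A=\E u(\theta_1),\qquad W=\int U^*(c)\,dF(c).
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). The receiver's highest payoff over all incentive compatible outcomes is $\max\{A,W\}$. If $W>A$, the regular outcome is the only optimal outcome. If $W<A$, quitting in period 1 is the only optimal outcome.
\end{theorem}

To see the idea, let the bias be known. The receiver's payoff is the sender's payoff $S$ plus $cB$. She is therefore willing to give up some of $S$ for more speed. Obedience yields the pair $(S^*,B^*)$, and quitting at once yields $(A-c,1)$. We show that every incentive compatible outcome satisfies
\[
\frac{B-B^*}{1-B^*}\ \le\ \frac{S^*-S}{S^*-(A-c)} .
\]
So no outcome lies above the line through these two pairs. Since also $S\le S^*$ and $B\le1$, her linear objective is maximized at one of them. With a private bias, any mechanism destroys a weakly larger share of the option value of less biased types. These are the types whom the receiver would most like to leave free, so screening works against her.

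The same comparison decides what can be achieved without commitment.

\begin{theorem}\label{thm:eq}
Assume (A1)--(A3).
\begin{itemize}
\item[{[1]}] If $W\ge A$, the cheap talk game with two messages has a PBE with the regular outcome.
\item[{[2]}] If $W>A$, every other Nash equilibrium outcome, for any message space, gives strictly less to the receiver and weakly less to every type of the sender.
\item[{[3]}] If $W<A$, then in every Nash equilibrium, for any message space, the receiver quits in period 1 with probability one. This outcome arises in a babbling PBE.
\end{itemize}
In particular, the receiver's best PBE payoff equals her payoff under full commitment.
\end{theorem}

The PBE in [1] follows the regular strategy profile until the receiver ignores a message $m_q$. After that deviation the sender babbles. So it is responsive on the equilibrium path, but not at every history as is required in \cite{AFSV}. By [2], Pareto efficiency among equilibria selects the regular outcome when $W>A$, with no responsiveness or Markov restriction.

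\section{Small conflicts of interest}\label{sec:small}

When the conflict is small, obedience remains exactly optimal under upward drift, under a bias toward haste, and for receivers with other attitudes to risk.

\begin{theorem}\label{thm:small}
Let $T=\infty$. Let all $\xi_t$ be nondegenerate normal, with $\xi_2,\xi_3,\dots$ identically distributed and $\sum_t\delta^{t-1}\E|u(\theta_t)|<\infty$. Let the sender's payoff function be $u$, and the receiver's be $u+k$. There is $\eta>0$, depending only on $\delta$, $u$ and the law of the walk, with the following property. If
\[
|k(0)|\le\eta\quad\text{and}\quad|k(x)-k(y)|\le\eta\,|u(x)-u(y)|\ \text{ for all }x,y,
\]
then the regular outcome $\tau^*(0)$ is the only optimal outcome.
\end{theorem}

This is not a consequence of continuity, as the model of \cite{AFSV} shows. There the states are iid and uniform on $[0,1]$. The sender and the receiver have continuous, strictly increasing payoff functions $f$ and $g$ with $f(0)=g(0)=0$. Let $\beta$ be the sender's threshold under the infinite horizon, and let $w$ be the receiver's payoff from obeying him. Under \emph{deadline $N$}, she obeys before period $N$ and quits in period $N$ regardless of the message.

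\begin{prop}\label{prop:iid}
In the iid model with $\delta<1$, suppose that $f$ is Lipschitz and $g(\beta)>\delta w$. Then for all sufficiently large $N$, deadline $N$ gives the receiver strictly more than $w$.
\end{prop}

By Jensen's inequality, $g(\beta)>\delta w$ whenever $g$ is a strictly concave transformation of $f$, however close to the identity.

\section{Examples}\label{sec:ex}

\begin{example}[Three applications]
Let $T=\infty$.

\emph{An adviser paid by the period.} Let $u(\theta_t)$ be the net value of an investment, where the walk satisfies (A1) and (A2). The adviser values the investment as the investor does, and also enjoys a benefit $b\ge0$ in each period of waiting. Up to a constant, his payoff is $\delta^{\tau-1}(u(\theta_\tau)-c)$ with $c=b/(1-\delta)$.

\emph{A cautious evaluator.} A project is good with probability $\pi\in(0,1)$. Adopting a good project gives $G>0$ to both players. Adopting a bad one costs the receiver $1$ and the sender $1+c$. In each period the sender sees a signal that equals a quality-dependent mean plus iid normal noise. Let $Z_t$ be the likelihood ratio of good to bad, and put $e^{\theta_t}=\pi GZ_t/(1-\pi)$. Conditional on a bad project, $\theta_t$ is a Gaussian walk and $e^{\theta_t}$ is a martingale. By a change of measure, the expected payoffs are $1-\pi$ times those of our model with $\gamma=1$ under this conditional law. Continuation payoffs also agree up to positive factors, so Theorems \ref{thm:main} and \ref{thm:eq} apply.

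\emph{A manager who likes his project.} A project yields $\omega$ per period to both players until it is closed, where $\omega$ is normal and unobserved. The manager privately sees $\omega$ plus independent normal noise in each period, and gets an extra benefit $c$ per period of operation. Let $-\theta_t$ be his posterior mean. Then $\theta_t$ is a martingale with independent normal increments of decreasing variance. Up to constants and the factor $1/(1-\delta)$, the expected payoffs are $\E[\delta^{\tau-1}\theta_\tau]$ and $\E[\delta^{\tau-1}(\theta_\tau-c)]$. So the owner should either close the project now or let the manager run it for as long as he wishes.
\end{example}

\begin{example}[A closed form]\label{ex:laplace}
Let $T=\infty$ and $u(x)=x$. Let $\xi_1-A,\xi_2,\xi_3,\dots$ have density $\frac12e^{-|x|}$, and put $\kappa=\sqrt{1-\delta}$. The overshoot of any level is standard exponential and independent of the passage time, and $\delta^te^{\kappa\theta_t}$ is a martingale. Hence the expected discount until a level at distance $d\ge0$ is passed equals $(1-\kappa)e^{-\kappa d}$. Optimizing the level gives $\beta=1/\kappa-1$. For a known bias with $A\le\beta+c$,
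\[
W=\frac{c+1/\kappa}{1+\kappa}\,e^{-\kappa(\beta+c-A)} .
\]
Take $\delta=0.99$ and $A=2$, so that $\beta=9$. Obedience is optimal for biases from $0$ up to about $18.7$, where the sender's threshold is roughly three times the receiver's. For any larger bias, every equilibrium ends in period 1.
\end{example}

\begin{example}[The assumptions of Theorem \ref{thm:main} cannot be dropped]\label{ex:counter}
In each case below, one assumption fails and the receiver can get more than $\max\{A,W,0\}$.

\emph{Log-concavity.} In Example \ref{ex:laplace} take $\delta=0.99$ and $c=20$, but let $\theta_1=\pm21$ with equal probabilities. Then $A=0$ and $W=\frac{27}{2}(e^{-0.8}+e^{-5})<7$. Letting the sender choose between quitting now and never quitting gives the receiver $10.5$. The comparison survives the addition of small normal noise to $\theta_1$.

\emph{Drift.} Let $T=\infty$, let $\xi_2,\xi_3,\dots$ be iid with $\E u(\xi_2)>0$, and let $A<0$. Quitting in a fixed late period gives a positive payoff that does not depend on $c$. On the other hand, $U^*(c)\to0$ as $c\to\infty$ by dominated convergence. So the theorem fails for large biases under any upward drift.

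\emph{Direction of the bias.} In Example \ref{ex:laplace} take $c<-1/\kappa$ and $A<\beta+c$. Then $A$ and $W$ are negative. Let the sender choose between quitting in period $N$ and never quitting. The receiver gets $\delta^{N-1}\E[\theta_N\one\{\theta_N\ge c\}]\ge\delta^{N-1}(\E\theta_N^+-|c|)$, which is positive for large $N$.
\end{example}

\section{Concluding remarks}\label{sec:conc}

With iid states, the sender's authority depends on which equilibria are admitted, since the receiver may prefer a deadline. Under (A1)--(A3) it has a firmer basis. Whenever some mechanism gives the receiver more than quitting at once, the best mechanism is to obey, and she needs no commitment to do so.

We have not determined the optimal mechanism for a large bias toward haste, or for a large bias under upward drift. Example \ref{ex:counter} shows that it can differ from both extreme rules. Mean-reverting states are also open, because identity \eqref{eq:bias} then no longer turns a change of bias into a change of the first state alone.

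\section{The proofs}\label{sec:proofs}

\subsection{An invariant of all mechanisms}

In this subsection we assume only (A1) and $\delta\rho_t<1$ for $t\ge2$. Fix a mechanism. For $h\in M^{t-1}$, let $V_h(x)$ be the supremum of the continuation payoffs of an unbiased sender, discounted to period $t$, when he has sent the messages $h$ and the current state is $x$. We define it for every $x$, whether or not the messages $h$ would be sent on the way to $x$. His \emph{loss} is
\[
\ell_h=v_t-V_h\ge0 .
\]
For $x<\beta_t$ we have $v_t(x)=\delta P_tv_{t+1}(x)$. So Lemma \ref{lem:bellman} gives
\begin{equation}\label{eq:loss}
\ell_h(x)=\inf_{m\in M}\Big\{p_t(h,m)\,\varphi_t(x)+\big(1-p_t(h,m)\big)\,\delta P_t\ell_{(h,m)}(x)\Big\}\qquad(x<\beta_t).
\end{equation}
For any $c=u(s)>-1$, let $S(c)$ be the supremum of the payoffs of type $c$ in the mechanism. By \eqref{eq:bias} and Lemma \ref{lem:bellman},
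\begin{equation}\label{eq:exante}
S^*(c)-S(c)=e^{\gamma s}P_0\ell_\emptyset(-s),\qquad
S^*(c)-(A-c)=e^{\gamma s}P_0\varphi_1(-s)>0 .
\end{equation}

Call a sequence $(\psi_t)$ of nonnegative Borel functions \emph{admissible} if, for every $t$,
\begin{itemize}
\item[(a)] $\psi_t$ is positive exactly on $(-\infty,\beta_t)$, and $P_{t-1}\psi_t$ is finite;
\item[(b)] $\varphi_t/\psi_t$ and, if $t<T$, $P_t\psi_{t+1}/\psi_t$ are nondecreasing on $(-\infty,\beta_t)$.
\end{itemize}

\begin{claim}\label{cl:inv}
Let $(\psi_t)$ be admissible. In every mechanism, $\ell_h/\psi_t$ is nondecreasing on $(-\infty,\beta_t)$ for all $t$ and all $h\in M^{t-1}$. Moreover, $P_0\ell_\emptyset/P_0\psi_1$ is nondecreasing on $\re$.
\end{claim}

\begin{proof}
\textbf{Step 1: one period.} Suppose that the first assertion holds in period $t+1$. The function $\psi_{t+1}$ vanishes on $[\beta_{t+1},\infty)$, and losses are nonnegative. Hence $\ell_{(h,m)}\succeq\psi_{t+1}$ on all of $\re$, in the notation of Lemma \ref{lem:tp}. By that lemma, $P_t\ell_{(h,m)}/P_t\psi_{t+1}$ is nondecreasing. The denominator is positive by (A1). On $(-\infty,\beta_t)$, equation \eqref{eq:loss} reads
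\[
\frac{\ell_h}{\psi_t}=\inf_{m\in M}\Big\{p_t(h,m)\,\frac{\varphi_t}{\psi_t}
+\big(1-p_t(h,m)\big)\,\delta\,\frac{P_t\ell_{(h,m)}}{P_t\psi_{t+1}}\cdot\frac{P_t\psi_{t+1}}{\psi_t}\Big\}.
\]
All three ratios on the right are nonnegative and nondecreasing. Products, nonnegative combinations and infima preserve these properties. So the assertion holds in period $t$.

\textbf{Step 2: finite horizon.} In period $T$ the second term in \eqref{eq:loss} is zero, and the assertion follows from (b). Backward induction gives it in all periods.

\textbf{Step 3: infinite horizon.} Fix $N$. Put $V^N_h=v_N$ for $h\in M^{N-1}$, and define $V_h^N$ for shorter histories by the recursion \eqref{eq:bellman}. By backward induction, $V^N_h$ is $1$-Lipschitz as a function of $u(x)$, satisfies $V_h\le V^N_h\le v_t$, and satisfies
\[
V_h^N(x)-V_h(x)\le2\sum_{j\ge N}\delta^{j-t}\,\E|u(x+\theta_j-\theta_t)| .
\]
The nonnegative functions $v_t-V_h^N$ vanish in period $N$ and satisfy \eqref{eq:loss} before it. By Step 1 their ratios to $\psi_t$ are nondecreasing. They converge pointwise to $\ell_h$ as $N\to\infty$, which proves the first assertion.

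Finally, $\ell_\emptyset\succeq\psi_1$, so the second assertion follows from Lemma \ref{lem:tp} applied to $P_0$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:main}}

\begin{claim}\label{cl:adm}
Under (A1) and (A2), the sequence $\psi_t=\varphi_t$ is admissible.
\end{claim}

\begin{proof}
Condition (a) follows from Proposition \ref{prop:reg} and summability. We must show that $P_t\varphi_{t+1}/\varphi_t$ is nondecreasing on $(-\infty,\beta_t)$ for $t<T$. Write $\mu=\E u(\xi_{t+1})\le0$ and $\rho=\rho_{t+1}\le1$. By \eqref{eq:shift}, $P_tu=\rho u+\mu$. On $(-\infty,\beta_t)$ we have $\delta P_tv_{t+1}=\varphi_t+u$, and so
\[
\frac{\delta P_t\varphi_{t+1}}{\varphi_t}=1+(1-\delta\rho)\,\frac{u}{\varphi_t}+\frac{\delta|\mu|}{\varphi_t}.
\]
Since $\varphi_t$ is positive and nonincreasing, the last term is nondecreasing. For the same reason, $u/\varphi_t$ is nonnegative and nondecreasing where $u\ge0$. Where $u<0$,
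\[
\frac{u}{\varphi_t}=-\frac1{1+v_t/|u|}.
\]
This is negative and nondecreasing, because $v_t$ is nonnegative and nondecreasing while $|u|$ is decreasing.
\end{proof}

Fix a mechanism. For $c>-1$, define the share of the option value that type $c$ loses,
\[
R(c)=\frac{S^*(c)-S(c)}{S^*(c)-(A-c)}\ge0,\qquad\text{and put}\quad r(c)=\min\{R(c),1\}.
\]
By \eqref{eq:exante}, $R(u(s))=P_0\ell_\emptyset(-s)/P_0\varphi_1(-s)$. Claims \ref{cl:inv} and \ref{cl:adm} show that $R$ and $r$ are nonincreasing in $c$.

\begin{claim}\label{cl:bound}
If type $c\ge0$ plays a best response, then $U(c)\le(1-r(c))\,U^*(c)+r(c)A$.
\end{claim}

\begin{proof}
Write $U$, $B$ and $r$ for the values at $c$, so that $S(c)=U-cB$. If $R(c)\ge1$, then $S(c)\le A-c$, and hence $U\le A-c+cB\le A$.

Now let $r=R(c)<1$, and take $c'\in(-1,c)$. Type $c'$ can use the strategy of type $c$, and $R(c')\ge r$. Therefore
\[
U-c'B\ \le\ S(c')\ \le\ (1-r)\big(U^*(c')-c'B^*(c')\big)+r(A-c').
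\]
The definition of $r$ and the optimality of $\tau^*(c)$ for type $c$ give
\[
U-cB=(1-r)S^*(c)+r(A-c)\ \ge\ (1-r)\big(U^*(c')-cB^*(c')\big)+r(A-c).
\]
Subtract the second relation from the first, divide by $c-c'$, and let $c'\uparrow c$. Since $B^*$ is continuous,
\[
B\le(1-r)B^*(c)+r .
\]
As $c\ge0$, it follows that
\[
U=S(c)+cB\le(1-r)\big(S^*(c)+cB^*(c)\big)+rA=(1-r)U^*(c)+rA.\qedhere
\]
\end{proof}

\textbf{The upper bound.} Consider an incentive compatible outcome, and put $\alpha=\int(1-r)\,dF\in[0,1]$. On $[0,\infty)$ the function $1-r$ is nondecreasing and $U^*-A$ is nonincreasing. Both are bounded, and by Chebyshev's integral inequality their covariance under $F$ is at most zero. Claim \ref{cl:bound} now gives
\begin{equation}\label{eq:final}
\int U\,dF-A\ \le\ \int(1-r)(U^*-A)\,dF\ \le\ \alpha\,(W-A).
\end{equation}
So the receiver gets at most $\max\{A,W\}$. Both $A$ and $W$ are attained by incentive compatible outcomes.

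\textbf{Uniqueness when $W>A$.} By \eqref{eq:final}, an optimal outcome has $\alpha=1$. Then almost every type obtains $S^*(c)$. By Proposition \ref{prop:reg}, $\tau=\tau^*(c)$ almost surely.

\textbf{Uniqueness when $W<A$.} By \eqref{eq:final}, an optimal outcome has $\alpha=0$. Then $r(c)=1$ and $U(c)\le A$ for almost every $c$, and optimality forces $U(c)=A$ for almost every $c$. Since $U^*(0)=S^*(0)\ge A>W$, the distribution $F$ gives positive mass to $(0,\infty)$. So there is $c_1>0$ with $r(c_1)=1$. This type can imitate any other, and hence for almost every $c$,
\[
A-c_1B(c)\le S(c_1)\le A-c_1 .
\]
Thus $B(c)=1$, which means that $\tau=1$ almost surely. \hfill$\square$

\subsection{The proof of Theorem \ref{thm:eq}}

Equilibrium outcomes are incentive compatible, so [2] follows from Theorem \ref{thm:main}. The receiver can guarantee $A$ by quitting at once. So if $W<A$, every equilibrium outcome is optimal, and Theorem \ref{thm:main} gives the first statement of [3]. In that case $A>W\ge0$, because $U^*(c)\ge S^*(c)\ge0$. By (A2), quitting at once is then a best response to babbling. This proves [3].

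For [1], assume that $W\ge A$. Let the sender follow the regular strategy up to and including his first message $m_q$. Afterwards he sends each message with probability $1/2$, independently of everything else. Write $\tau^*=\tau^*(c)$, with $c$ random, and put
\[
e_{j,t}=\E\big[u(\theta_t)\mid\tau^*=j\big]\qquad(t\ge j).
\]
The receiver continues as long as she has seen only $m_c$. If the first $m_q$ came in period $j$, she quits in period $t\ge j$ exactly when $e_{j,t}\ge0$. All message sequences have positive probability by (A1). Since $\beta_j+s\ge0$, we have $e_{j,j}\ge0$. So the outcome is regular.

\textbf{Step 1: the sender.} Before the first $m_q$ he controls the decision, and his threshold rule is optimal from every state. After it, his messages have no effect.

\textbf{Step 2: the receiver, once $m_q$ has been sent.} She learns nothing more. By (A2), $e_{j,t}$ is nonincreasing in $t$. So it is optimal to quit now if $e_{j,t}\ge0$, and never to quit if $e_{j,t}<0$.

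\textbf{Step 3: the receiver, after $m_c$ in periods $1,\dots,t$.} By Step 2, it suffices to consider plans that obey the first $m_q$. A pure deviation of this kind quits at $\tau^*\wedge N$ for some finite $N$ with $t\le N\le T$. It changes the outcome only on the event $\{\tau^*>N\}$, which is contained in $\{\tau^*>t\}$. So it is profitable at this history only if its ex ante payoff exceeds $W$.

Compare the deviation with the mechanism with deadline $N$. Let $\tau_N(c)$ be the earliest optimal stopping time of type $c$ under that deadline. The deadline weakly lowers his continuation values, so $\tau_N(c)\le\tau^*(c)\wedge N$. Thus $B(c)$ is at least as large under $\tau_N(c)$ as under $\tau^*(c)\wedge N$. The same holds for $U(c)-cB(c)$, because $\tau^*(c)\wedge N$ is feasible under the deadline. Since $c\ge0$, it also holds for $U(c)$.

So the deviation gives the receiver at most her payoff from deadline $N$. By Theorem \ref{thm:main}, this is at most $\max\{A,W\}=W$. \hfill$\square$

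\subsection{The proof of Theorem \ref{thm:small}}

For $t\ge1$ the objects $v_t,D_t,\varphi_t,\beta_t,P_t$ do not depend on $t$, and we drop the index. Write $\rho=\rho_2$. The letter $K$ denotes finite constants that depend only on $\delta$, $u$ and the law of the walk. Its value may change from line to line. Fix a mechanism and a best response of the sender. Let $B=\E\delta^{\tau-1}$, and write $L(c)=S^*(c)-S(c)$.

\textbf{Step 1.} For large $\lambda$, the constant sequence $\psi(x)=(\beta-x)^+e^{\lambda(\beta-x)}$ is admissible.

Condition (a) is clear. Put $d=\beta-x>0$. Then
\[
\frac{P\psi(x)}{\psi(x)}=J(1/d),\qquad J(y)=\E\big[(1-y\xi_2)^+e^{-\lambda\xi_2}\big].
\]
The function $J$ is convex, and its right derivative at $0$ is $-\E[\xi_2e^{-\lambda\xi_2}]$. This is nonnegative when $\lambda\ge\E\xi_2/\operatorname{Var}\xi_2$. Then $J$ is nondecreasing on $[0,\infty)$, and $P\psi/\psi$ is nondecreasing in $x$.

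Next, $\varphi(x)/\psi(x)=\chi(d)e^{-\lambda d}$ with $\chi(d)=D(\beta-d)/d$. It suffices to show that $\chi'/\chi$ is bounded above. The function $D=\delta Pv-u$ is smooth, since $P$ is a Gaussian convolution. Also $D(\beta)=0$, and $D'(\beta)<0$ by \eqref{eq:slope}. So $\chi$ extends to a smooth positive function on $[0,\infty)$, and $\chi'/\chi$ is bounded on $[0,1]$. For $d\ge1$, since $Pv$ is nondecreasing,
\[
\frac{\chi'(d)}{\chi(d)}\le\frac{-D'(\beta-d)}{D(\beta-d)}\le\frac{u'(\beta)}{D(\beta-1)} .
\]

\textbf{Step 2.} We show that $|B-B^*(0)|\le KL(0)$.

By Step 1 and Claim \ref{cl:inv}, $P_0\ell_\emptyset/P_0\psi$ is nondecreasing. For a bound in the other direction, put $\tilde\psi=(u-u(\beta))^+$. On $[\beta,\infty)$, the loss $\ell_\emptyset=u-V_\emptyset$ is nonnegative, and it is concave in $u(x)$ by Lemma \ref{lem:bellman}. Hence $\ell_\emptyset/\tilde\psi$ is nonincreasing on $(\beta,\infty)$, and so $\tilde\psi\succeq\ell_\emptyset$. By Lemma \ref{lem:tp}, $P_0\ell_\emptyset/P_0\tilde\psi$ is nonincreasing. Together these facts give, for every $x$,
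\[
P_0\ell_\emptyset(x)\ge P_0\ell_\emptyset(0)\cdot\min\Big\{\frac{P_0\psi(x)}{P_0\psi(0)},\ \frac{P_0\tilde\psi(x)}{P_0\tilde\psi(0)}\Big\}.
\]
The functions $P_0\psi$ and $P_0\tilde\psi$ are smooth and positive, and do not depend on the mechanism. So \eqref{eq:exante} yields $L(c)\ge(1-K|c|)L(0)$ for $|c|\le1/2$.

On the other hand, $S(c)\ge S(0)-cB$ and $S^*(c)\le S^*(0)-cB^*(c)$. Thus $L(c)\le L(0)+c\,(B-B^*(c))$, and
\[
c\,\big(B-B^*(c)\big)\ge-K|c|\,L(0).
\]
Divide by $|c|$ and let $c\to0$ from each side.

\textbf{Step 3.} We bound the effect of $k$, using the notation $w^k$, $D^k$ and $\mathcal L(k)$ of Lemma \ref{lem:loss}. All three are linear in $k$. Note that $\mathcal L(u)=L(0)$ and $\mathcal L(1)=B^*(0)-B$.

We have $|k|\le\eta(1+|u|)$. By \eqref{eq:shift} and summability, $|w^k|$ and $|Pw^k|$ are at most $K\eta(1+|u|)$. Differentiating the Gaussian kernel gives $|(Pw^k)'|\le K\eta$ on $[\beta-1,\beta+1]$. On this interval $u'$ is bounded away from zero, and outside it $1+|u|\le K|u-u(\beta)|$. With the Lipschitz condition on $k$, we obtain
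\[
|D^k(\beta)|\le K\eta,\qquad|D^k(x)-D^k(\beta)|\le K\eta\,|u(x)-u(\beta)|\quad\text{for all }x .
\]
The same bounds hold for the constant function $1$, with $1$ in place of $\eta$. Moreover, $D^1(\beta)\le\delta-1<0$. So $a=D^k(\beta)/D^1(\beta)$ satisfies $|a|\le K\eta$, and $D^{k-a}=D^k-aD^1$ vanishes at $\beta$. By \eqref{eq:slope},
\[
|D^{k-a}|\le K\eta\,|u-u(\beta)|\le\frac{K\eta}{1-\delta\rho}\,|D| .
\]
Lemma \ref{lem:loss} now gives $|\mathcal L(k-a)|\le K\eta L(0)$, and Step 2 gives $|\mathcal L(a)|\le K\eta L(0)$. Hence the receiver's loss relative to the regular outcome is
\[
\mathcal L(u+k)=L(0)+\mathcal L(k-a)+\mathcal L(a)\ge(1-K\eta)L(0).
\]
For $\eta<1/K$ this is positive unless $L(0)=0$. In that case the outcome is regular, by Proposition \ref{prop:reg}. \hfill$\square$

\subsection{The proof of Proposition \ref{prop:iid}}

Let $b_N$ be the sender's optimal threshold when $N$ periods remain. By \cite[Section 3]{AFSV}, we have $b_1=0$ and $f(b_{N+1})=\delta\E\max\{f(\theta),f(b_N)\}$, and $b_N$ increases strictly to the fixed point $\beta\in(0,1)$ of this recursion. Put $\pi_N=\prod_{j=2}^N\delta b_j$, with $\pi_1=1$. The recursion gives
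\[
f(\beta)-f(b_{N+1})\ge\delta b_N\big(f(\beta)-f(b_N)\big).
\]
Since $f$ is Lipschitz, there is $\varepsilon>0$ with $\beta-b_N\ge\varepsilon\pi_N$ for all $N\ge2$.

Let $w_N$ be the receiver's payoff under deadline $N$. Then $w_N=\delta b_Nw_{N-1}+\int_{b_N}^1g$ and $w=\delta\beta w+\int_\beta^1g$. Subtracting and dividing by $\pi_N$ yields
\[
\frac{w_N-w}{\pi_N}=\frac{w_{N-1}-w}{\pi_{N-1}}+\frac1{\pi_N}\int_{b_N}^\beta\big(g(\theta)-\delta w\big)\,d\theta .
\]
For large $N$, the last term is at least $\varepsilon(g(\beta)-\delta w)/2>0$. So $(w_N-w)/\pi_N\to\infty$, and $w_N>w$ for all large $N$. \hfill$\square$

\section*{Appendix: Auxiliary lemmas}

Here we assume (A1) and $\delta\rho_t<1$ for $t\ge2$. For nonnegative Borel functions on $\re$, write $a\succeq b$ if $a(y')b(y)\ge a(y)b(y')$ whenever $y<y'$. The first lemma is a case of the composition formula for totally positive kernels \cite{Karlin}.

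\begin{lemma}\label{lem:tp}
If $a\succeq b$, and $P_ta$ and $P_tb$ are finite, then $P_ta\succeq P_tb$.
\end{lemma}

\begin{proof}
Let $q$ be the density of $\xi_{t+1}$, and let $x<x'$. The difference $P_ta(x')P_tb(x)-P_ta(x)P_tb(x')$ equals
\[
\iint_{y<y'}\big[a(y')b(y)-a(y)b(y')\big]\big[q(y'-x')q(y-x)-q(y'-x)q(y-x')\big]\,dy\,dy' .
\]
The first bracket is nonnegative by assumption. The points $y'-x'$ and $y-x$ lie between $y-x'$ and $y'-x$, and the two pairs have the same sum. So the second bracket is nonnegative, by concavity of $\log q$.
\end{proof}

\begin{lemma}\label{lem:bellman}
In any mechanism, and for any $h\in M^{t-1}$, the function $V_h$ is convex and $1$-Lipschitz in $u(x)$. It satisfies $V_h\le v_t$ and
\begin{equation}\label{eq:bellman}
V_h(x)=\sup_{m\in M}\Big\{p_t(h,m)\,u(x)+\big(1-p_t(h,m)\big)\,\delta P_tV_{(h,m)}(x)\Big\}.
\end{equation}
Moreover, $S(u(s))=e^{\gamma s}P_0V_\emptyset(-s)$.
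\end{lemma}

\begin{proof}
Randomization does not raise the sender's supremum, so we consider pure strategies. Given $x$, a continuation strategy consists of a current message and of later messages that are measurable functions of the later increments. This set of strategies does not depend on $x$. Each of them induces a randomized stopping time, so $V_h\le v_t$. By \eqref{eq:affine}, each has a payoff that is affine in $u(x)$ with slope in $[0,1]$. This gives convexity and the Lipschitz bound.

Conditioning on $\xi_{t+1}$ gives ``$\le$'' in \eqref{eq:bellman}. For the converse, fix $m$ and $\varepsilon>0$. Partition $\re$ into countably many intervals on each of which $u$ varies by at most $\varepsilon$. In each interval choose a point, and a strategy after $(h,m)$ that is $\varepsilon$-optimal at that point. By the Lipschitz bounds, it is $3\varepsilon$-optimal on the whole interval. Let the sender send $m$ and then use the strategy of the interval that contains $x+\xi_{t+1}$. This strategy is measurable, and its payoff is within $3\varepsilon$ of the expression in braces. The same argument before period 1, together with \eqref{eq:bias}, gives the formula for $S$.
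\end{proof}

Let $k$ be a Borel function such that $|k|/(1+|u|)$ is bounded. Let $w_t^k(x)$ be the expected value of $k$ at the quitting state, discounted to period $t$, when the walk starts at $x$ in period $t$ and is stopped by the thresholds $(\beta_j)_{j\ge t}$. Put $D^k_t=\delta P_tw^k_{t+1}-k$. In particular, $w^u_t=v_t$ and $D^u_t=D_t$. For a randomized stopping time $\tau$, with $\tau^*=\tau^*(0)$, define
\begin{align*}
\mathcal L(k)&=\E\big[\delta^{\tau^*-1}k(\theta_{\tau^*})\big]-\E\big[\delta^{\tau-1}k(\theta_\tau)\big],\\
I_t&=\one\{\tau=t,\ \theta_t<\beta_t\}-\one\{\tau>t,\ \theta_t\ge\beta_t\}.
\end{align*}

\begin{lemma}\label{lem:loss}
We have
\[
\mathcal L(k)=\sum_{t\le T}\delta^{t-1}\E\big[D^k_t(\theta_t)I_t\big],\qquad
\mathcal L(u)=\sum_{t\le T}\delta^{t-1}\E\big[|D_t(\theta_t)|\,|I_t|\big].
\]
\end{lemma}

\begin{proof}
Since $w_t^k(x)=k(x)+D^k_t(x)\one\{x<\beta_t\}$,
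\[
\one\{\tau\ge t\}w^k_t(\theta_t)-\one\{\tau>t\}\,\delta P_tw^k_{t+1}(\theta_t)-\one\{\tau=t\}k(\theta_t)=D^k_t(\theta_t)I_t .
\]
Multiply by $\delta^{t-1}$, take expectations and sum over $t$. The first two terms telescope, because $\xi_{t+1}$ is independent of $(\theta_t,\one\{\tau>t\})$. If $T=\infty$, the remainder tends to zero by summability. This proves the first formula. The second follows because $D_t$ is positive below $\beta_t$ and nonpositive from $\beta_t$ on.
\end{proof}

\end{document}
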